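# Approximation Schemes for Euclidean Clustering Need $k^{\Omega(k)}$ Time under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH), we show that there is an absolute constant $\varepsilon_0>0$ for which $(1+\varepsilon_0)$-approximation of Euclidean $k$-means, $k$-median and their discrete versions takes time $k^{\Omega(k)}$. This holds already for $k^{O(1)}$ points in $O(\log k)$ dimensions, and even if $(1+\varepsilon_0)k$ centers may be used. For $k$-means and $k$-median, it matches the known algorithms for every fixed $\varepsilon\le\varepsilon_0$, up to the constant in the exponent.

Kumar, Sabharwal and Sen asked for a scheme with running time $O(2^{O(k/\varepsilon)}nd)$. Under Gap-ETH there is none, even if $1/\varepsilon$ is replaced by an arbitrary function of $\varepsilon$. With no hypothesis, our construction also shows that samples and coresets for $k$-means need $\Omega(k\log k)$ points at a small constant accuracy.

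## 1 Introduction

Geometric clustering asks for a few centers that represent a large set of points. Given $n$ points $P\subset\mathbb R^d$, the *$k$-means problem* asks for a set $K$ of $k$ centers minimizing $\sum_{p\in P}d(p,K)^2$. The *$k$-median problem* minimizes $\sum_{p\in P}d(p,K)$ instead. In the *discrete* versions the centers have to be input points.

Kumar, Sabharwal and Sen [18] gave $(1+\varepsilon)$-approximation algorithms for $k$-means, $k$-median and discrete $k$-means that run in time $O(2^{(k/\varepsilon)^{O(1)}}nd)$. This settled the dependence on the size of the input. Their paper ends by asking whether the remaining factor can be lowered to $2^{O(k/\varepsilon)}$.

Later work came within a logarithm of this exponent. For fixed $\varepsilon$, the best algorithms take time $k^{O(k)}nd$. They guess a constant number of points of each cluster from a pool of $k^{O(1)}$ points, and so spend $O(\log k)$ bits on each center. It is natural to suspect that this is wasteful. For example, an instance with $O(k)$ points can have $k^{\Omega(k)}$ clusterings, yet dynamic programming over subsets solves it in time $2^{O(k)}$. We show that, under Gap-ETH, the logarithm is necessary even when the accuracy is an absolute constant.

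### 1.1 Related work

For $k$-means, Feldman, Monemizadeh and Sohler [10] reduced the exponential term to $2^{\tilde O(k/\varepsilon)}$. Jaiswal, Kumar and Yadav [13] reached the same exponent by $D^2$-sampling. Ackermann, Blömer and Sohler [1] refined the analysis of [18], and Bhattacharya, Jaiswal and Kumar [4] treated constrained variants. For fixed $\varepsilon$, these works give time $k^{O(k)}nd$ for both $k$-means and $k$-median.

Awasthi, Charikar, Krishnaswamy and Sinop [2] proved that $k$-means is APX-hard, by a reduction from vertex cover. Lee, Schmidt and Wright [19] simplified it. Under Gap-ETH this approach gives a lower bound of $2^{\Omega(k)}$.

Recently, Cohen-Addad, Karthik, Saulpic and Schwiegelshohn [5] showed that the exponent must be almost linear in $k/\varepsilon$, assuming a new hypothesis on vertex cover in expanders (XXH). Karthik and Minzer [16] obtained such a bound from Almost ETH, which is a weaker assumption than ours. All these lower bounds leave room for the algorithm asked for in [18]. Figure 1 compares them.

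| Type | Dependence on $k$ and $\varepsilon$ | Assumption | Reference |
|---|---|---|---|
| Upper bound | $2^{(k/\varepsilon)^{O(1)}}$ | none | [18] |
| Upper bound | $2^{\tilde O(k/\varepsilon)}$; $k^{O(k)}$ for fixed $\varepsilon$ | none | [1, 10, 13] |
| Lower bound | $2^{\Omega(k)}$ for a fixed $\varepsilon$ | Gap-ETH | from [2, 19] |
| Lower bound | $2^{(k/\varepsilon)^{1-o(1)}}$ for $k=\tilde\omega(1/\varepsilon)$ | XXH | [5] |
| Lower bound | $2^{(k/\varepsilon)^{1-\beta}}$ for any $\beta>0$ and $k=\tilde\omega(1/\varepsilon)$ | Almost ETH | [16] |
| Lower bound | $k^{\Omega(k)}$ for a fixed $\varepsilon$ | Gap-ETH | this paper |

*Figure 1: Bounds for $(1+\varepsilon)$-approximate $k$-means.*

### 1.2 Our results and techniques

**Theorem 1.1.** *Assume randomized Gap-ETH. There are absolute constants $\varepsilon_0,c>0$ such that the following holds for both the $k$-means cost and the $k$-median cost. Given a multiset $P$ of $n=k^{O(1)}$ points in dimension $d=O(\log k)$ and a number $\tau$, no randomized algorithm with running time $k^{ck}(nd)^{O(1)}$ can distinguish between these cases:*

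- *some $k$ points of $P$, used as centers, have cost at most $\tau$;*
- *every set of at most $(1+\varepsilon_0)k$ centers in $\mathbb R^d$ has cost more than $(1+\varepsilon_0)\tau$.*

The first case uses input points and the second allows arbitrary centers, so the theorem covers the continuous and discrete problems together. In particular, under Gap-ETH none of the four problems has an approximation scheme with running time $2^{f(\varepsilon)k}(nd)^{f(\varepsilon)}$, for any function $f$.

In the reduction of [2], each center selects one vertex of a vertex cover. We make each center select $t=\Theta(\log k)$ vertices, while losing only a constant factor in the gap. For this we place the vertices on a set of unit vectors that has many distinguished $t$-element subsets, called *lines*. Every line is a good cluster, and no much larger set is as good. Lines are also so plentiful that a random subset of the vectors can almost be partitioned into lines. The difficulty is to obtain these properties with only $2^{O(t)}$ vectors, and with a gap that does not shrink as $t$ grows.

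The construction builds on earlier ideas. Dumer, Micciancio and Sudan [9] used codes that have many words in a ball of radius smaller than the minimum distance. Karthik and Manurangsi [15] used a code and one translate of it to realize dense bipartite graphs geometrically. We use $t$ translates, and tie them together through the multiplication property of algebraic geometry codes. That property also underlies Rubinstein's hardness result for nearest neighbor search [23]. The partition into lines is found by Rödl's nibble method [22].

The construction also gives unconditional lower bounds of $\Omega(k\log k)$ on the size of samples and coresets for $k$-means, at a small constant accuracy. At constant accuracy, the lower bounds of [3] for samples and of [6] for Euclidean coresets are linear in $k$. A factor of $\log k$ is known to occur in the VC-dimension of unions of $k$ halfspaces [7], but clustering costs require a constant margin as well.

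Section 2 fixes notation and states the results that we quote. Section 3 constructs line systems and proves their two main properties. Section 4 gives the reduction and analyzes it for $k$-means. Sections 5 and 6 extend it to $k$-median and to the discrete problems, and finish the proof of Theorem 1.1. Section 7 treats samples and coresets, and Section 8 lists open problems.

## 2 Clustering Problems

For a multiset $P$, a set of centers $K$ and $z\in\{1,2\}$, let $\mathrm{cost}_z(P,K)=\sum_{p\in P}d(p,K)^z$. The centroid of a set $C$ is denoted by $c(C)$.

**Definition 2.1.** The *gain* of a nonempty set $C$ is $\mathrm{gain}(C)=|C|\cdot\|c(C)\|^2$.

The centroid is the optimal 1-means center, so

$$\min_x\sum_{p\in C}\|p-x\|^2=\sum_{p\in C}\|p\|^2-\mathrm{gain}(C).\tag{1}$$

*Randomized Gap-ETH* [8, 20] asserts that there are constants $\eta,\eta'>0$ with the following property. Given a 3-CNF formula with $v$ variables and $O(v)$ clauses, no bounded-error algorithm running in time $O(2^{\eta'v})$ can tell whether it is satisfiable or every assignment violates an $\eta$ fraction of the clauses.

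**Fact 2.2.** *Assume randomized Gap-ETH. There are constants $\Delta\ge2$ and $\gamma,\gamma'\in(0,1)$ such that no randomized algorithm running in time $O(2^{\gamma'N})$ distinguishes the following cases, for graphs with $N$ vertices and maximum degree at most $\Delta$:*

- *(Yes) there is a vertex cover of size $2N/3$;*
- *(No) every set of at most $(2/3+\gamma)N$ vertices misses at least $\gamma N$ edges.*

*Proof.* The linear-size reduction of [21] bounds the number of occurrences of each variable and keeps a constant gap. Form the usual graph, with a triangle for each clause and an edge between every two contradictory literals. If the formula is satisfiable, this graph has a cover of size $2N/3$. Otherwise every cover has at least $(2/3+2\gamma)N$ vertices, for a constant $\gamma>0$. The claim follows because any set of vertices becomes a cover after adding one end of each edge that it misses. □

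We quote two further results. Products of words are taken coordinate by coordinate.

**Fact 2.3** ([11, 24]). *Let $Q\ge16$ be a power of $4$, let $u=(\sqrt Q)^i$ with $i\ge1$, and let $\ell=u\sqrt Q/2$. There are linear codes $\mathcal C(j)\subseteq\mathbb F_Q^\ell$, for $0\le j<\ell$, such that:*

1. *$\dim\mathcal C(j)\ge j+1-u$;*
2. *every nonzero word of $\mathcal C(j)$ has at most $j$ zeros;*
3. *if $x\in\mathcal C(j)$, $y\in\mathcal C(j')$ and $j+j'<\ell$, then $xy\in\mathcal C(j+j')$.*

Indeed, Garcia and Stichtenoth [11] give a function field over $\mathbb F_Q$ of genus at most $u$ with at least $(\sqrt Q-1)u>\ell$ rational places. Fix one such place $P_\infty$. The code $\mathcal C(j)$ consists of the evaluations of the Riemann–Roch space of $jP_\infty$ at $\ell$ other rational places.

By property 2, a word of $\mathcal C(j)$ is determined by any $j+1$ of its coordinates. Hence

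$$|\mathcal C(j)|\le Q^{j+1},\ \text{ and at most }Q^{j+1-r}\text{ nonzero words of }\mathcal C(j)\text{ vanish on }r\text{ given coordinates.}\tag{2}$$

**Fact 2.4** ([12]). *Let $Y_1,\dots,Y_r$ be $\{0,1\}$-valued functions of independent random variables, each of which affects at most $t$ of the $Y_i$. Then $\sum_iY_i$ differs from its mean by $\xi r$ or more with probability at most $2e^{-2\xi^2r/t}$.*

## 3 Line Systems

Throughout, $0<\rho\le\delta\le1/10$. Two vectors are *close* if their inner product lies in $(\delta\rho,(1+\delta)\rho]$.

**Definition 3.1.** A *$(\delta,\rho,t)$-line system* is a finite set $X$ of unit vectors with nonnegative coordinates, together with a family of $t$-element subsets called *lines*, such that:

- **(a)** distinct points have inner product at most $(1+\delta)\rho$;
- **(b)** two points on a common line have inner product at least $\rho$;
- **(c)** for every close pair, at most $t-2$ points are close to both;
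- **(d)** two lines share at most one point, and every point lies on the same number $q\ge2^{t/\delta^2}$ of lines.

A union of copies of a line system, placed on disjoint sets of coordinates, is a line system with the same parameters.

**Theorem 3.2.** *For every $\delta\in(0,1/10]$ there is a constant $\rho\in(0,\delta]$ such that, for all large $N$, there is a $(\delta,\rho,t)$-line system with $t=\Theta(\log N)$ and at most $N^{1/4}$ points. It has rational coordinates and can be found in time $2^{O(\log^2N)}$. The implied constants depend only on $\delta$.*

### 3.1 The Construction

Let $Q=2^b$ and $\lambda=2\lceil3b\ln(1/\delta)\rceil$, where $b$ is a power of two so large that

$$\frac{\sqrt Q}{2b}\ge160\qquad\text{and}\qquad\Bigl(1+\frac{56}{\sqrt Q}\Bigr)^{\lambda}\le1+\delta.\tag{3}$$

These numbers depend only on $\delta$. Take the largest $u$ and $\ell$ in Fact 2.3 for which $Q^\ell\le N^{1/4}$. Then $u=\Theta(\log N)$. Put

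$$h=\ell/2,\qquad s=\ell/b,\qquad t=\lfloor\delta^2u\rfloor.$$

Both $h$ and $s$ are integers, $Q^s=2^\ell$, and $s\ge160u$. We use the three codes

$$W=\mathcal C(2u),\qquad A=\mathcal C(h-s+3u),\qquad B=\mathcal C(h-s+5u).$$

If $w\in W$ and $a\in A$, then $wa\in B$. Counting zeros shows that multiplication by a nonzero $w\in W$ is injective on $A$ and on $B$.

**Lemma 3.3.** *For large $u$, there is a word $\zeta\in\mathbb F_Q^\ell$ with the following properties.*

1. *At least $Q^u$ words of $A$ agree with $\zeta$ in exactly $h$ coordinates.*
2. *For every nonzero $w\in W$ and every $y\in B$, the word $y-w\zeta$ has fewer than $h+14u$ zeros.*
3. *Let $w,w'\in W$ be distinct and nonzero, and let $y,y'\in B$. If each of*
$$y-w\zeta,\qquad y'-w'\zeta,\qquad (y-y')-(w-w')\zeta$$
*has at least $h-s/10$ zeros, then $w'y=wy'$.*

*Proof.* Choose $\zeta$ uniformly at random. We show that property 1 holds with probability at least $Q^{-2u}$, and that each of the other two fails with probability at most $Q^{-3u}$.

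*Property 1.* Let $Y$ be the number of words of $A$ that agree with $\zeta$ in exactly $h$ coordinates. Put $\nu=\binom\ell h|A|Q^{-h}$. Since $\binom\ell h\ge Q^s/(\ell+1)$ and $|A|\ge Q^{h-s+2u+1}$, we have $\nu\ge Q^{2u}/(\ell+1)$. Also $(1-1/Q)^h\ge2^{-\ell/Q}\ge2^{-u}$. Therefore

$$\mathbb EY=\nu(1-1/Q)^h\ge2^{-u}\nu\ge2Q^u.$$

For the second moment, fix two $h$-sets of coordinates $Z,Z'$ and let $r=|Z\cap Z'|$. Suppose that $a\ne a'$ agree with $\zeta$ on $Z$ and $Z'$ respectively. Then $a-a'$ vanishes on $Z\cap Z'$. By (2), the number of pairs with this property is at most

$$|A|\,Q^{h-s+3u+1-r}\le|A|^2Q^{u-r}.$$

For each such pair, the required agreement has probability $Q^{-(2h-r)}$. Summing over $Z,Z'$ gives

$$\mathbb E[Y(Y-1)]\le Q^u\nu^2\le(4Q)^u(\mathbb EY)^2.$$

So $\mathbb EY^2\le2(4Q)^u(\mathbb EY)^2$. By the Paley–Zygmund inequality,

$$\Pr[Y\ge\mathbb EY/2]\ge\tfrac18(4Q)^{-u}\ge Q^{-2u}.$$

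*Property 2.* A nonzero $w$ has at most $2u$ zeros. A violation therefore gives $h+12u$ coordinates $j$ with $w_j\ne0$ and $\zeta_j=y_j/w_j$. There are at most $Q^{3u}$ choices of $w$, at most $Q^{h-s+6u}$ choices of $y$, and at most $Q^s$ sets of coordinates. The probability of a violation is at most $Q^{h+9u}Q^{-h-12u}=Q^{-3u}$.

*Property 3.* Consider a violation, and put $f=w'y-wy'$. This is a nonzero word of $\mathcal C(h-s+7u)$. Ignore the at most $6u$ coordinates at which $w$, $w'$ or $w-w'$ vanishes. At each remaining coordinate, either none of the three displayed words vanishes, or exactly one does, or all three do. This gives at most $5^\ell\le Q^{2.4s}$ patterns.

Fix $w,w'$ and a pattern. Suppose that the pattern has $r$ coordinates where all three words vanish, and $r_1$ where exactly one does. Counting zeros gives $3r+r_1\ge3(h-s/10-6u)$, so

$$r+r_1\ge3h-0.3s-18u-2r.$$

The word $f$ vanishes at the $r$ coordinates of the first kind. Thus $r\le h-s+7u$, and by (2) there are at most $Q^{h-s+8u-r}$ choices of $f$. There are at most $Q^{h-s+6u}$ choices of $y$, and $y$ and $f$ together determine $y'$. After these choices, the pattern prescribes $\zeta$ at $r+r_1$ coordinates. So this pattern occurs in a violation with probability at most

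$$Q^{(h-s+8u-r)+(h-s+6u)-(3h-0.3s-18u-2r)}=Q^{\,r-h-1.7s+32u}\le Q^{39u-2.7s}.$$

There are at most $Q^{6u}$ pairs $w,w'$. The total probability is at most $Q^{45u-0.3s}$, which is at most $Q^{-3u}$ because $s\ge160u$. □

*Proof of Theorem 3.2.* Fix $\zeta$ as in Lemma 3.3 and any set $T\subseteq W$ of size $t$. The points are indexed by $T\times B$, so there are at most $Q^\ell\le N^{1/4}$ of them. Give the point $(w,y)$ the word $y-w\zeta$.

To turn a word into a vector, replace each symbol by the corresponding standard basis vector of $\mathbb R^Q$, scale by $\ell^{-1/2}$, and take the $\lambda$-th tensor power. The result is a nonnegative unit vector, which is rational because $\lambda$ is even. Two words that agree in $r$ coordinates give inner product $(r/\ell)^\lambda$. Put $\rho=2^{-\lambda}\le\delta$.

Call $a\in A$ a *slope* if it agrees with $\zeta$ in exactly $h$ coordinates. For each slope $a$ and each $y_0\in B$, we take the line

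$$\{(w,\;y_0+wa):w\in T\}.$$

We check the four properties.

(a) The words of two points with the same $w$ agree in at most $h-s+5u$ coordinates. For different $w$, they agree in fewer than $h+14u$ coordinates, by Lemma 3.3(2). By (3), the inner product is at most $\rho(1+28u/\ell)^\lambda\le(1+\delta)\rho$. In particular, the vectors are distinct.

(b) The words on a line are $y_0+w(a-\zeta)$. They all agree at the $h$ coordinates where $a=\zeta$.

(c) An agreement below $h-s/10$ gives inner product at most $\rho(1-\frac1{5b})^\lambda\le\delta\rho$. So close points agree in at least $h-s/10$ coordinates, and hence have different first components. Let $x_1,x_2,x_3\in T\times B$ be pairwise close. Write $x_2-x_1=(w,y)$ and $x_3-x_1=(w',y')$. Lemma 3.3(3) gives $wy'=w'y$. Given $x_1$ and $x_2$, there are $t-2$ choices of $w'$, and each leaves at most one choice of $y'$.

(d) Every point lies on exactly one line of each slope, and there are at least $Q^u\ge2^{t/\delta^2}$ slopes. If lines of slopes $a$ and $a'$ share two points, then $(w-w')(a-a')=0$ for some $w\ne w'$. Hence $a=a'$, and the lines coincide.

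To find the system, try all triples of subspaces $W,A,B\subseteq\mathbb F_Q^\ell$ and all $\zeta$, and test the required properties directly. This takes time $Q^{O(\ell^2)}=2^{O(\log^2N)}$. □

### 3.2 General Properties of Line Systems

The rest of the paper uses only Definition 3.1. First note that lines are good clusters. For a line $L$, property (a) gives $\|c(L)\|^2\le(1+\delta)\rho+1/t$. Property (b) gives $\langle x,c(L)\rangle\ge\rho$ for every $x\in L$. So if $p$ is a point of $L$ plus any nonnegative vector, then

$$\|p-c(L)\|^2\le\|p\|^2-(1-\delta)\rho+1/t.\tag{4}$$

Next we show that a random subset is almost a disjoint union of lines. We give the nibble argument in full, because $t$ is logarithmic in the degree $q$.

**Lemma 3.4 (Tiling Lemma).** *Fix $\delta$ and $\alpha\in[1/2,1)$. Let $X$ be a $(\delta,\rho,t)$-line system with $|X|\le2^{O(t)}$ and $t$ large. Let $S$ contain each point of $X$ independently with probability $\alpha$. With probability at least $0.9$, the set $S$ contains disjoint lines that cover all but $40\delta|X|$ of its points.*

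*Proof.* Put $R=\lceil(t/\delta)\ln(1/\delta)\rceil$ and $\xi=\delta/(10(R+1))$. The *degree* of a point $v$ in a set $V$ is the number of lines through $v$ contained in $V$.

The lines through $v$ are disjoint outside $v$. So the degree of $v\in S$ in $S$ is binomial, with mean $q\alpha^{t-1}\ge2^{R+t+1}$. By the Chernoff bound, with probability $1-o(1)$ all these degrees are within a factor $1\pm\xi$ of the mean. We abort if they are not.

Starting from $V=S$, perform the following round $R$ times, or until $V$ is empty.

1. Let $D$ be the maximum degree in $V$. Give one coin to each line contained in $V$. Give $D-\deg(v)$ private coins to each $v\in V$, so that every point is incident with exactly $D$ coins.
2. Toss all coins independently, with probability $\pi=\delta/(tD)$ of heads.
3. Keep each line that shows heads and meets no other line that shows heads.
4. Delete from $V$ every point incident with a coin that shows heads.

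The lines kept over all rounds are disjoint.

We first track the degrees. Fix $v\in V$. For a line $L\subseteq V$ through $v$, let $Y_L$ indicate that all coins incident with $L\setminus\{v\}$, other than the coin of $L$, show tails. By (d), there are exactly $(t-1)(D-1)$ such coins. Hence all the $Y_L$ have the same mean

$$\mu=(1-\pi)^{(t-1)(D-1)}\ge1-\delta,$$

which does not depend on $v$. If $v$ survives, its new degree is $\sum_LY_L$.

Each coin affects at most $t$ of the $Y_L$. By Fact 2.4, the sum lies in $(\mu\pm\xi)\deg(v)$ except with probability $2e^{-2\xi^2\deg(v)/t}$. We abort if this fails for some $v$.

Until we abort, a round at most halves each degree, so all degrees stay at least $2^t$. A union bound over points and rounds shows that we abort with probability $o(1)$. The ratio of the largest degree to the smallest starts at most $1+5\xi$, and grows by at most this factor in each round. Since $(1+5\xi)^{R+1}\le e^{\delta/2}$, we always have $\deg(v)\ge(1-\delta)D$.

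Now consider a point $v\in V$ in one round. It is deleted with probability $1-(1-\pi)^D$, which lies between $1-e^{-\delta/t}$ and $\delta/t$. It is covered by a kept line with probability at least

$$\deg(v)\,\pi(1-\pi)^{tD}\ge(1-\delta)^2\,\delta/t.$$

So, conditioned on being deleted in this round, it is uncovered with probability at most $2\delta$. It survives all $R$ rounds with probability at most $e^{-\delta R/t}\le\delta$.

The expected number of uncovered points of $S$ is therefore at most $(3\delta+o(1))|X|\le4\delta|X|$. Markov's inequality completes the proof. □

The second property bounds the gain of an arbitrary cluster. We state it for general vectors, because we will also apply it to sums of two points of $X$.

**Lemma 3.5 (Gain Lemma).** *Let $C$ be a set of $m$ vectors of length at least $1$, with all inner products in $[0,2]$. Suppose that:*

- *each vector has inner product above $(1+\delta)\rho$ with at most $D$ members of $C$, itself included;*
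- *for every close pair, at most $\kappa$ members of $C$ are close to both, where $0\le\kappa\le m$.*

*Then*

$$\mathrm{gain}(C)\le\rho\Bigl(m-\frac{m-\kappa}3+2\delta m\Bigr)+\frac{8D}{\rho^2}.$$

*Proof.* Let $G$ be the Gram matrix of $C$. It is positive semidefinite, so

$$\mathrm{gain}(C)=\frac{\mathbf 1^{\mathsf T}G\mathbf 1}m\le\lambda_{\max}(G)\le(\operatorname{tr}G^3)^{1/3}.$$

The trace is the sum of $G_{xy}G_{yz}G_{zx}$ over all ordered triples. We split the triples into three kinds.

- At most $3Dm^2$ triples contain an entry above $(1+\delta)\rho$. Each contributes at most $8$.
- At most $\kappa m^2$ triples are pairwise close. Each contributes at most $(1+\delta)^3\rho^3$.
- Every other triple contributes at most $\delta(1+\delta)^2\rho^3$.

Since $\delta\le1/10$ and $\kappa\le m$, we obtain

$$\frac{\operatorname{tr}G^3}{(\rho m)^3}\le\frac\kappa m+5\delta+\frac{24D}{\rho^3m}.$$

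The lemma follows from the inequality $x^{1/3}\le(2+x)/3$ for $x\ge0$. □

## 4 A General Reduction for Clustering

### 4.1 Outline

Take a graph $H$ with $N$ vertices as in Fact 2.2. We place its vertices at random points of a line system, and represent each edge by the sum of its two ends. A vertex cover then becomes a random subset, which the Tiling Lemma groups into about $2N/(3t)$ lines. The edges covered by one line form one cluster. In the other direction, the Gain Lemma shows that a cluster is as good as these only if $t$ vertices cover nearly all its edges.

We fix a small constant $\delta$, depending only on $\Delta$ and $\gamma$, and take $\rho$ from Theorem 3.2. In the error terms $O(\delta N)$ and $O(\delta\rho N)$ below, the implied constants depend only on $\Delta$. Terms written $o(N)$ refer to $N\to\infty$ with $\delta$ fixed.

### 4.2 The Reduction

> **Reduction**$(H)$
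>
> 1. Build the line system of Theorem 3.2. Let it have $M\le N^{1/4}$ points. Let $X$ be the union of $\lceil N/M\rceil$ copies of it on disjoint sets of coordinates.
> 2. Choose a uniformly random injection $v\mapsto x_v$ from the vertices of $H$ to $X$.
> 3. Discard each edge whose ends lie in the same copy, and each edge that joins the same two copies as another edge. Let $E$ be the set of remaining edges.
> 4. For each edge $e=vv'$ of $E$, create the point $p_e=x_v+x_{v'}$.
> 5. Return $P_0=\{p_e:e\in E\}$ and $k=\lfloor2N/(3t)\rfloor+1$.

*Figure 2: The reduction from vertex cover.*

Note that $k=\Theta(N/\log N)$, that $|E|\le\Delta N/2$, and that $\|p_e\|^2=2$ for all $e\in E$.

### 4.3 Analysis and Proof of Correctness

**Claim 4.1.** *With probability $1-o(1)$, Step 3 discards $o(N)$ edges.*

*Proof.* Fix an edge. Its ends lie in one copy with probability $O(M/N)$. Each of the $O(1)$ edges that share a vertex with it joins the same two copies with probability $O(M/N)$. Each of the $O(N)$ other edges does so with probability $O(M^2/N^2)$. The expected number of discarded edges is thus $O(M^2)=O(\sqrt N)$, and Markov's inequality applies. □

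**Lemma 4.2.** *In the Yes case, with probability at least $0.9-o(1)$ there is a set $K$ of at most $k$ centers, consisting of the origin and centroids of lines, such that*

$$\mathrm{cost}_2(P_0,K)\le(2-\rho)|E|+O(\delta\rho N)+o(N),$$

$$\mathrm{cost}_1(P_0,K)\le\sqrt2\,(1-\rho/4)|E|+O(\delta\rho N)+o(N).$$

*Proof.* Fix a vertex cover of size $2N/3$. Its image $S'$ is a uniformly random subset of $X$ of that size. Let $S$ contain each point of $X$ independently with probability $2/3$. We can couple the two sets so that one contains the other. They then differ in at most $N^{2/3}$ points with probability $1-o(1)$.

Apply Lemma 3.4 to $S$, and drop the lines that are not contained in $S'$. This leaves at most $2N/(3t)$ disjoint lines, which cover all but $40\delta|X|+O(tN^{2/3})$ points of $S'$. Let $K$ consist of their centroids and the origin.

All but $O(\delta N)$ edges of $E$ have an end on one of these lines. By (4), each such edge has $d(p_e,K)^2\le2-(1-\delta)\rho+1/t$. Every other edge has $d(p_e,K)^2\le2$. This proves the first bound. The second follows by applying $\sqrt{2+y}\le\sqrt2\,(1+y/4)$ to each point. □

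**Lemma 4.3.** *Suppose that we are in the No case and that the event of Claim 4.1 holds. Then every partition of $P_0$ into at most $(1+\gamma)k$ clusters $C_i$ satisfies*

$$\sum_i\mathrm{gain}(C_i)\le\rho|E|-\frac{\gamma\rho N}3+O(\delta\rho N)+o(N).$$

*Proof.* We identify edges with their points. By Step 3, two distinct edges of $E$ touch at most one common copy. Their inner product is that of their ends in this copy, or zero if there is no such copy. So it exceeds $(1+\delta)\rho$ only when the edges share a vertex. The first condition of Lemma 3.5 therefore holds with $D=2\Delta$.

Let $e_1,e_2$ be close, and let $e_3$ be close to both. There are two cases.

- The edge $e_3$ touches the copy shared by $e_1$ and $e_2$. Then its end in that copy is close to both of their ends. By property (c), there are at most $t-2$ possibilities for this end.
- The edge $e_3$ does not touch that copy. Then it joins the other copy of $e_1$ to the other copy of $e_2$. These two copies are distinct, and at most one edge of $E$ joins them.

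Thus some $t$ vertices cover all the edges that are close to both $e_1$ and $e_2$. Let $\kappa_i$ be the largest number of edges of $C_i$ that $t$ vertices can cover. Then Lemma 3.5 applies to $C_i$ with $\kappa=\kappa_i$.

Choose the best $t$ vertices for each cluster. For large $N$, this makes at most $(1+\gamma)kt\le(2/3+\gamma)N$ vertices in all. They cover at least $\sum_i\kappa_i$ edges of $E$, and they miss at least $\gamma N-o(N)$ edges of $E$. Hence

$$\sum_i(|C_i|-\kappa_i)\ge\gamma N-o(N).$$

Now sum the bounds of Lemma 3.5. Their last terms add up to $O(k\Delta/\rho^2)=o(N)$. □

By (1), under the assumptions of Lemma 4.3, every set $K$ of at most $(1+\gamma)k$ centers has

$$\mathrm{cost}_2(P_0,K)\ge(2-\rho)|E|+\frac{\gamma\rho N}3-O(\delta\rho N)-o(N).\tag{5}$$

For small $\delta$, Lemma 4.2 and (5) give a constant gap for $k$-means.

## 5 $k$-median Clustering

The points of $P_0$ have equal length, and most pairs are nearly orthogonal. We show that the gain therefore also controls the 1-median cost, up to a second-order error.

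**Lemma 5.1.** *For every nonempty $C\subseteq P_0$ and every center $x$,*

$$\sum_{p\in C}\|p-x\|\ge\sqrt2\Bigl(|C|-\frac{\mathrm{gain}(C)}4\Bigr)-O(\rho^2|C|+\Delta^2),$$

*where the implied constant is absolute.*

*Proof.* Let $m=|C|$, let $G$ be the Gram matrix of $C$, and put $\Lambda=\lambda_{\max}(G)/m$. Bounding the row sums of $G$ gives $\Lambda\le2\rho+4\Delta/m$.

We may assume that $x$ is an optimal center and lies in the convex hull of $C$. Then $r=\|x\|\le\sqrt2$, and $a_p=\langle p,x\rangle\ge0$ for all $p\in C$. Write $\mathbb E$ for the average over $p\in C$. By the definition of $\Lambda$, we have $\mathbb Ea_p^2\le\Lambda r^2$.

We first show that $x$ is short. Since $\|p-x\|^2=2+r^2-2a_p\le2+r^2$,

$$\|p-x\|\ge\frac{2+r^2-2a_p}{\sqrt{2+r^2}}\ge\sqrt2+\frac{r^2}4-\sqrt2\,a_p.$$

The origin has average cost $\sqrt2$. So the optimality of $x$ gives $r^2/4\le\sqrt2\,\mathbb Ea_p\le r\sqrt{2\Lambda}$, that is, $r^2\le32\Lambda$.

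Put $y_p=r^2-2a_p$, so that $\|p-x\|^2=2+y_p$. Then

$$\mathbb Ey_p=\|x\|^2-2\langle c(C),x\rangle\ge-\|c(C)\|^2,\qquad\mathbb Ey_p^2\le r^4+4\Lambda r^2\le1152\Lambda^2.$$

For $y\ge-2$ we have $\sqrt{2+y}\ge\sqrt2\,(1+y/4-y^2/8)$. Hence

$$\sum_{p\in C}\|p-x\|\ge\sqrt2\Bigl(m-\frac{\mathrm{gain}(C)}4-144m\Lambda^2\Bigr).$$

Finally, $m\Lambda^2\le8\rho^2m+32\Delta^2$. □

Sum this bound over the clusters, and use Lemma 4.3 and $\rho\le\delta$. Under the assumptions of that lemma, every set $K$ of at most $(1+\gamma)k$ centers has

$$\mathrm{cost}_1(P_0,K)\ge\sqrt2\,(1-\rho/4)|E|+\frac{\sqrt2\,\gamma\rho N}{12}-O(\delta\rho N)-o(N).\tag{6}$$

## 6 Discrete Clustering

It remains to make the centers of Lemma 4.2 input points, and to lower the dimension.

*Proof of Theorem 1.1.* Choose $\delta$ so that every term $O(\delta\rho N)$ above is at most $\gamma\rho N/100$. For large $N$, the lower bounds (5) and (6) then exceed the corresponding upper bounds of Lemma 4.2 by at least $\gamma\rho N/12$. Those upper bounds are at most $2\Delta N$. So the ratio between the two cases is at least $1+\eta$, where $\eta=\gamma\rho/(24\Delta)$ is an absolute constant.

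Let $P$ consist of $N^2$ copies of each point of $P_0$, one copy of the origin, and one copy of the centroid of each line of $X$. By property (d), there are fewer than $N^2$ lines. So $|P|=O(N^3)=k^{O(1)}$.

In the Yes case, the centers of Lemma 4.2 belong to $P$. Each added point is within distance $1$ of the origin, so

$$\mathrm{cost}_z(P,K)\le N^2\bigl(\mathrm{cost}_z(P_0,K)+1\bigr).$$

In the No case, $\mathrm{cost}_z(P,K)\ge N^2\,\mathrm{cost}_z(P_0,K)$ for every $K$. The ratio is still at least $1+\eta-o(1)$.

Next we apply the Johnson–Lindenstrauss lemma [14]. With probability $1-o(1)$, it gives a map $F$ of $P$ into $O(\log k)$ dimensions such that

$$\|p-p'\|\le\|F(p)-F(p')\|\le(1+\eta/10)\|p-p'\|\qquad\text{for all }p,p'\in P.$$

In the Yes case the centers are input points, so the cost grows by a factor of at most $(1+\eta/10)^2$.

For the No case we use Kirszbraun's theorem [17]: a 1-Lipschitz map from a subset of one Euclidean space to another extends to a 1-Lipschitz map on the whole space. Extend $F^{-1}$ in this way. The extension sends any centers for $F(P)$ to centers for $P$ of no greater cost. So the lower bound holds for $F(P)$ as well.

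Let $\varepsilon_0=\eta/2$, which is less than $\gamma$, and let $\tau$ be the resulting upper bound in the Yes case. With probability at least $0.9-o(1)$, the reduction maps each case of Fact 2.2 to the corresponding case of the theorem. It runs in time $2^{O(\log^2N)}$.

Since $k\log k=O(N)$, an algorithm with running time $k^{ck}(nd)^{O(1)}$ would decide the problem of Fact 2.2 with bounded error in time $2^{O(cN)}$. For a small enough constant $c$, this contradicts Gap-ETH. □

## 7 Samples and Coresets

A natural route to a $2^{O(k)}$ algorithm is to shrink the input to $O(k)$ weighted points and then use dynamic programming. We now show, with no complexity assumption, that neither samples nor coresets can be this small. Let $\mathrm{OPT}_k(S)$ denote the optimal $k$-means cost of $S$.

**Theorem 7.1.** *There are constants $\varepsilon_1,c_1>0$ such that, for all large $k$, there is a set $X$ of $N=\Theta(k\log k)$ unit vectors with the following property. Let $\mathcal F$ be any family of at most $2^{c_1N}$ sets of $k$ centers, and let $S$ be a uniformly random subset of $X$. With probability at least $4/5$, every $K\in\mathcal F$ has*

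$$\mathrm{cost}_2(S,K)>\mathrm{OPT}_k(S)+\varepsilon_1N.$$

*Proof.* Fix a small absolute constant $\delta$. Theorem 3.2 gives a line system with $t=\Theta(\log k)$ and at most $k^{1/4}$ points. Let $X$ consist of as many copies as fit into $2(k-1)t$ points. Then $N=(2-o(1))kt$.

Apply Lemma 3.4 with $\alpha=1/2$, and keep at most $k-1$ of the lines. With probability $0.9-o(1)$, they cover $N/2-O(\delta N)$ points of $S$. Take their centroids and the origin as centers. By (4),

$$\mathrm{OPT}_k(S)\le|S|-\rho N/2+O(\delta\rho N).\tag{7}$$

Now fix $K\in\mathcal F$. Let $g(x)=\max\{0,1-d(x,K)^2\}$, which lies in $[0,1]$. Then

$$\mathrm{cost}_2(S,K)\ge|S|-\sum_{x\in S}g(x).$$

We also have $\sum_{x\in X}g(x)=N-\mathrm{cost}_2(X,K\cup\{0\})$. By (1), this is at most the total gain of a partition of $X$ into at most $k+1$ clusters. Apply Lemma 3.5 to each cluster $C$, with $D=1$ and $\kappa=\min\{t,|C|\}$. Since $(k+1)t=N/2+o(N)$, we get

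$$\sum_{x\in X}g(x)\le(5/6+2\delta)\rho N+o(N).$$

The expectation of $\sum_{x\in S}g(x)$ is half of the left side. By Hoeffding's inequality, this sum exceeds its expectation by $\rho N/50$ with probability at most $e^{-\rho^2N/1250}$. Take $c_1=\rho^2/1250$. With probability $1-o(1)$, no $K\in\mathcal F$ has such a deviation. Together with (7), this gives

$$\mathrm{cost}_2(S,K)-\mathrm{OPT}_k(S)\ge\Bigl(\frac1{12}-\frac1{50}-O(\delta)\Bigr)\rho N>\frac{\rho N}{20}$$

for all $K\in\mathcal F$. So $\varepsilon_1=\rho/20$ works. □

An *$\varepsilon$-coreset* of $S$ is a subset with nonnegative weights whose $k$-means cost is within a factor $1\pm\varepsilon$ of that of $S$, for every set of at most $k$ centers.

**Corollary 7.2.** *There is a constant $\varepsilon_2>0$ such that the following hold for all large $k$.*

1. *Suppose that an algorithm receives independent samples from an arbitrary distribution on a Euclidean unit sphere of arbitrary dimension. Suppose that, with probability at least $1/2$, it returns a $(1+\varepsilon_2)$-approximate $k$-means solution for that distribution. Then it needs $\Omega(k\log k)$ samples.*
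2. *There is a Euclidean point set all of whose $\varepsilon_2$-coresets have $\Omega(k\log k)$ points.*

*Proof.* Let $X$ be as in Theorem 7.1, and take $\varepsilon_2$ much smaller than $\varepsilon_1$. For a small constant $c_2$, there are at most $2^{c_1N}$ multisets of at most $c_2N$ elements of $X$.

For the first part, run an algorithm that uses at most $c_2N$ samples on the uniform distribution over a random $S$. Given the multiset of samples, their order is uniformly random, so we may count the order among the algorithm's random choices. Once these choices are fixed, the possible outputs form a family $\mathcal F$ as in Theorem 7.1. Since $\mathrm{OPT}_k(S)\le N$, the algorithm succeeds with probability at most $1/5$ on average over $S$.

For the second part, suppose that every $S\subseteq X$ has an $\varepsilon_2$-coreset with at most $m=\lfloor\varepsilon_2c_2N/2\rfloor$ points. Taking the origin as the only center shows that its total weight is at most $2N$. Round every weight down to a multiple of $\varepsilon_2N/m$. The result is described by a multiset of at most $2m/\varepsilon_2\le c_2N$ elements of $X$.

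Optimal centers can be taken in the unit ball, and rounding changes the cost of such centers by at most $4\varepsilon_2N$. So an optimal solution for the rounded coreset costs at most $\mathrm{OPT}_k(S)+O(\varepsilon_2N)$ on $S$. One such solution for each multiset gives a family that contradicts Theorem 7.1. □

## 8 Conclusions

Under Gap-ETH, the best dependence on $k$ for $(1+\varepsilon)$-approximate Euclidean $k$-means and $k$-median is $k^{\Theta(k)}$, for every sufficiently small fixed $\varepsilon$. The lower bound also holds for the discrete problems. It gives a conditional negative answer to the last question of [18].

Our exponent does not grow as $\varepsilon$ decreases. We have not shown that it must be of order $(k/\varepsilon)\log k$ when $\varepsilon$ is fixed and $k$ tends to infinity.

The constant $\varepsilon_0$ is very small, and we have not tried to optimize it. It would be interesting to determine the best ratio that can be reached in time $2^{O(k)}(nd)^{O(1)}$.

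Finally, we do not know whether ETH alone suffices. Known PCP constructions enlarge a formula by a polylogarithmic factor, which cancels the logarithm that our reduction gains.

## References

[1] M. R. Ackermann, J. Blömer and C. Sohler, *Clustering for metric and nonmetric distance measures*, ACM Transactions on Algorithms 6(4), 2010.

[2] P. Awasthi, M. Charikar, R. Krishnaswamy and A. K. Sinop, *The hardness of approximation of Euclidean k-means*, SoCG 2015.

[3] P. L. Bartlett, T. Linder and G. Lugosi, *The minimax distortion redundancy in empirical quantizer design*, IEEE Transactions on Information Theory 44(5), 1998.

[4] A. Bhattacharya, R. Jaiswal and A. Kumar, *Faster algorithms for the constrained k-means problem*, arXiv:1504.02564.

[5] V. Cohen-Addad, Karthik C. S., D. Saulpic and C. Schwiegelshohn, *Near-optimal bounds for parameterized Euclidean k-means*, SoCG 2026, arXiv:2603.28268.

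[6] V. Cohen-Addad, K. G. Larsen, D. Saulpic and C. Schwiegelshohn, *Towards optimal lower bounds for k-median and k-means coresets*, STOC 2022, arXiv:2202.12793.

[7] M. Csikós, N. H. Mustafa and A. Kupavskii, *Tight lower bounds on the VC-dimension of geometric set systems*, Journal of Machine Learning Research 20, 2019.

[8] I. Dinur, *Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover*, ECCC TR16-128, 2016.

[9] I. Dumer, D. Micciancio and M. Sudan, *Hardness of approximating the minimum distance of a linear code*, IEEE Transactions on Information Theory 49(1), 2003.

[10] D. Feldman, M. Monemizadeh and C. Sohler, *A PTAS for k-means clustering based on weak coresets*, SoCG 2007.

[11] A. Garcia and H. Stichtenoth, *On the asymptotic behaviour of some towers of function fields over finite fields*, Journal of Number Theory 61, 1996.

[12] D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan, *A tail bound for read-k families of functions*, Random Structures & Algorithms 47(1), 2015.

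[13] R. Jaiswal, M. Kumar and P. Yadav, *Improved analysis of D²-sampling based PTAS for k-means and other clustering problems*, arXiv:1401.3685.

[14] W. B. Johnson and J. Lindenstrauss, *Extensions of Lipschitz mappings into a Hilbert space*, Contemporary Mathematics 26, 1984.

[15] Karthik C. S. and P. Manurangsi, *On closest pair in Euclidean metric: monochromatic is as hard as bichromatic*, Combinatorica 40, 2020.

[16] Karthik C. S. and D. Minzer, *Almost optimal lower bounds under Almost ETH for approximating Euclidean k-means*, arXiv:2611.14892.

[17] M. D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fundamenta Mathematicae 22, 1934.

[18] A. Kumar, Y. Sabharwal and S. Sen, *Linear-time approximation schemes for clustering problems in any dimensions*, Journal of the ACM 57(2), 2010.

[19] E. Lee, M. Schmidt and J. Wright, *Improved and simplified inapproximability for k-means*, Information Processing Letters 120, 2017.

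[20] P. Manurangsi and P. Raghavendra, *A birthday repetition theorem and complexity of approximating dense CSPs*, ICALP 2017.

[21] C. H. Papadimitriou and M. Yannakakis, *Optimization, approximation, and complexity classes*, Journal of Computer and System Sciences 43(3), 1991.

[22] V. Rödl, *On a packing and covering problem*, European Journal of Combinatorics 6, 1985.

[23] A. Rubinstein, *Hardness of approximate nearest neighbor search*, STOC 2018.

[24] H. Stichtenoth, *Algebraic Function Fields and Codes*, 2nd edition, Springer, 2009.
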